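# Fault-Tolerant Robot Navigation Between Separated Stations with Order-Optimal Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ spherical robots of radius $r$ in a known bounded workspace of dimension $n\in\{2,3\}$. Some of them may stop instantly and permanently, at unknown times, and obstruct the others. The robots start near, and must end at, known stations that are at least $L$ apart and are joined by passages of clearance $L$. We prove that the worst-case clearance needed to tolerate $q$ breakdowns has order $r(q+1)^{1/(n-1)}$, for every team size $N>q$. Above a large universal multiple of this value, we construct a navigation function whose feedback avoids all collisions. For each fixed schedule of at most $q$ breakdowns, it brings every working robot to its destination from almost all admissible initial states. The robots know all destinations and sense the identity and state of neighbors within distance $4(q+1)L$. They use no communication, priorities or failure detection. Their masses are unknown, and only a bound on friction is known. Below a small multiple of the same value, there are workspaces in which even centralized controllers fail.

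## 1. Introduction

Feedback motion planning replaces a planned path by a control law that is correct on a whole region of the state space. Its standard tool is the navigation function of Koditschek and Rimon [1, 2], a potential whose only undesired critical points are unstable.

For teams, centralized constructions are given in [3, 4], and decentralized navigation functions with limited sensing are studied in [5]. Deadlocks of barrier-based controllers are analyzed in [6], and conditions for deadlock-free deconfliction without communication are derived in [7]. Verginis and Dimarogonas [8] treat teams with uncertain second-order dynamics among obstacles. In their scheme the followers keep an enlarged distance from each other and from the obstacles. A leader therefore meets them one at a time and can pass them as if they were static. On arrival it sends a broadcast, and the next robot takes the lead.

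To our knowledge, none of these guarantees covers an arbitrary robot that stops for good on its way. Such a robot is an obstacle whose position nobody chose. A few of them can enclose a working robot or close a passage, and in [8] a stopped leader never hands over. Yet the spacing rule of [8] suggests a remedy, since it leaves the leader a way through wherever the followers stand. This raises two questions. Can all robots have that protection at once, and how much room does it cost?

The closest earlier work is on graphs. Okumura and Tixeuil [9] introduced path planning for agents that may crash and block a vertex. Their agents have failure detectors. They prove that the problem is NP-hard and give an incomplete planning algorithm. Detours around announced dead zones on a grid are studied in [10].

This paper answers both questions for robots that travel between separated stations, a setting related to the infrastructures of [11].

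- Clearance $10^8r(q+1)^{1/(n-1)}$ admits a finite-range potential that remains a navigation function for the working robots when any $q$ robots are frozen anywhere in its domain (Theorem 1). It is enough that no ball of the sensing radius contains more than $q$ frozen robots.
- This potential yields safe, almost global navigation under uncertain second-order dynamics, for every fixed breakdown schedule (Theorem 2).
- With clearance below $r(q+1)^{1/(n-1)}/14$, there are workspaces in which no controller succeeds, even one that is centralized and informed of the breakdowns (Theorem 3).

These results determine an order of growth. The constants are far from practical, and without breakdowns [8] needs much less room.

The main idea is to sum over all joint route reservations that are consistent with the present positions. No robot stores or announces a reservation. Each reservation can be extended without moving any other robot, and this excludes local minima of the potential. A capacity barrier keeps the sum local. Logarithms of sums over paths are familiar from path-integral control [12], and trace arguments against local minima from harmonic potentials [13]. We also use the counting argument of Clos for nonblocking switches [14], tours of subdivided cells [15, 16], a spare-capacity argument in the spirit of flow control on rings [17], and the one-obstacle saddle argument of [1, 8].

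Sections 2 and 3 fix the notation and the problem. Section 4 constructs the potential, Section 5 treats the dynamics, and Section 6 proves the lower bound. Section 7 lists open questions.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(y,\varrho)$ for an open ball, and $t_+=\max\{t,0\}$. The robots are indexed by $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. For a function of $x=(x_1,\dots,x_N)$, the symbols $\nabla_i$ and $\nabla_i^2$ denote the gradient and Hessian in $x_i$. The symbols $\nabla_{\mathcal H}$ and $\nabla^2_{\mathcal H}$ refer to the variables $(x_i)_{i\in\mathcal H}$. "Almost every" refers to Lebesgue measure.

## 3. Problem Statement

The workspace, with obstacles removed, is a bounded open set $\mathcal W\subset\mathbb R^n$, $n\in\{2,3\}$. Robot $i$ is the closed ball of radius $r$ about $x_i$. A configuration is *collision-free* if these balls are disjoint and lie in $\mathcal W$. As in [8], a working robot obeys

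$$\dot x_i=v_i,\qquad m_i\dot v_i+f_i(x_i,v_i)+m_ig=u_i, \tag{1}$$

where the mass $m_i>0$ and the friction $f_i$ are unknown. The gravity vector $g$ is known and may be zero.

**Assumption 1.** Each $f_i$ is $C^1$, and $\|f_i(x_i,v_i)\|\le\alpha\|v_i\|$ for a known $\alpha$.

**Assumption 2.** There is a finite set $\mathcal S$ of *stations*, pairwise at least $L$ apart. They lie in one connected component $\mathcal C$ of $\{y:\operatorname{dist}(y,\mathbb R^n\setminus\mathcal W)>L\}$. The destinations $x_{\mathrm d_i}$ are distinct stations.

Let $\mathcal X_0$ be the set of configurations with $x_i\in B(s_i,L/4)$, where the $s_i$ are distinct stations and $s_i$ is not the destination of another robot. The last condition reflects the fact that a robot may break down where it starts.

Fix an integer $q\ge0$, and set $\varsigma=4(q+1)L$.

**Assumption 3.** Each robot knows $\mathcal W$, $\mathcal S$ and all destinations. It measures its own state, and the index, position and velocity of every robot within distance $\varsigma$.

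A *breakdown schedule* consists of a set $\mathcal F\subset\mathcal N$ and times $t_j\ge0$, $j\in\mathcal F$. From time $t_j$ on, $v_j=0$ and $x_j$ is constant. The controllers do not know the schedule. We call $\mathcal F$ *sparse* at $x$ if no ball of radius $\varsigma$ contains more than $q$ of the points $x_j$, $j\in\mathcal F$. Every set of at most $q$ robots is sparse.

**Problem 1.** Design a feedback that keeps every motion from $\mathcal X_0$ collision-free. For each schedule and almost every initial state, it must also give $(x_i,v_i)\to(x_{\mathrm d_i},0)$ for all $i\notin\mathcal F$, provided that $\mathcal F$ is sparse after the last breakdown.

## 4. Main Results

**Definition 1.** Let $\Omega\supset\mathcal X_0$ be an open set of collision-free configurations. A *$q$-tolerant navigation function* is a $C^4$, locally subanalytic function $\Phi:\Omega\to\mathbb R$ with the following properties.

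1. Its sublevel sets are compact.
2. The value and the derivative of $\nabla_i\Phi$ at $x$ are determined by the indices and positions of the robots within distance $\varsigma$ of $x_i$.
3. Let $\mathcal F$ be sparse at $x\in\Omega$, and let $\mathcal H=\mathcal N\setminus\mathcal F$. If $\nabla_{\mathcal H}\Phi(x)=0$ and $\nabla_{\mathcal H}^2\Phi(x)$ is positive semidefinite, then $x_i=x_{\mathrm d_i}$ for all $i\in\mathcal H$.

Unlike [1], we do not require nondegenerate saddles. One negative eigenvalue will suffice.

Throughout this section we suppose that Assumption 2 holds with

$$L\ge10^8\,r\,(q+1)^{1/(n-1)}. \tag{2}$$

Define

$$K=3q+4,\quad k=\big\lceil9(q+1)^{1/(n-1)}\big\rceil,\quad J=(2k+1)^{n-1},\quad a=18k+20,\quad R=\tfrac1{10},\quad\delta=\tfrac R{200}.$$

Choose the unit of length so that $L=30a$. Since $a\le200(q+1)^{1/(n-1)}$ and $J\ge18(q+1)$, we have

$$8r<\delta,\qquad J\ge4K+2. \tag{3}$$

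### 4.1 Rooms, Lanes and Plans

**Rooms.** A *room* is a closed axis-parallel cube of side $a$ centered at a point of $a\mathbb Z^n$. Group the rooms into cubic blocks of $2^n$, and keep the blocks that meet $\mathcal C$. These are connected through faces, because $\mathcal C$ is open and connected. All their points are farther than $L-4a$ from the complement of $\mathcal W$.

The kept rooms can be arranged in a cyclic *tour* $Q_c$, $c\in\mathbb Z/M$, in which consecutive rooms share a face, called a *door*. To see this, take a cycle through the rooms of one block, and mark a different edge of the cycle for each face of the block, joining two rooms along that face. For $n=2$ use the four edges of the square. For $n=3$ use the cycle

$$001,\ 000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101.$$

Its first six edges lie in the faces $y_1=0$, $y_2=0$, $y_1=1$, $y_3=0$, $y_2=1$, $y_3=1$, respectively. Copy the cycle to all blocks by reflections. For each edge of a spanning tree of the kept blocks, replace the two facing marked edges by the two edges joining their ends. Each replacement merges two cycles, so one cycle remains.

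Assign to each station $s$ a room containing it, with center $o(s)$. These centers are more than $28a$ apart. Hence station rooms are at least $28$ steps apart on the tour, and $M\ge56$. Let $Q_{c_i}$ be the room of $x_{\mathrm d_i}$, with center $o_i$.

Put $S=3K+2=9q+14$. Cut the tour into *sections* of between $S$ and $2S-1$ consecutive rooms, indexed cyclically by $w$. If $M<2S$, the whole tour is one section. Since $2S\le28(q+1)$,

$$\text{each section contains at most }q+1\text{ station rooms.} \tag{4}$$

**Coordinates.** We move each station to the center of its room and shrink its start zone. In $B(s,L/2)$, compose the following two maps. Their profiles are $C^4$ and piecewise polynomial, and both maps equal the identity near the boundary of the ball.

- The first is radial about $s$. Its profile is linear near $0$, has slope in $(0,3]$, and is less than $R$ at $L/4$.
- The second is $y\mapsto y+\xi(\|y-s\|)(o(s)-s)$, where $\xi=1$ on $[0,1]$ and $|\xi'|\le3/L$. Its derivative is within $1/10$ of the identity.

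Extending by the identity gives a $4$-Lipschitz semialgebraic $C^4$ diffeomorphism $\Theta$ of $\mathbb R^n$. It preserves each $B(s,L/2)$, sends $s$ to $o(s)$, and maps $B(s,L/4)$ into $B(o(s),R)$. From now on, $y_i=\Theta(x_i)$.

**Lanes.** Suppose that the tour enters a room with center $o$ in the unit direction $\mathbf e$ and leaves it in direction $\mathbf e'$. Start at an integer point of the entry door whose offset from the center of the door is $z\in\{-k,\dots,k\}^{n-1}$. Move along $\mathbf e$ to the hyperplane $(y-o)^\top(\mathbf e+\mathbf e')=0$, and then along $\mathbf e'$ to the exit door. This path is *lane $z$* of the room.

The $J$ lanes of a room are disjoint paths in the integer grid, and each continues into a lane of the next room. Lanes of nonconsecutive rooms are disjoint. The *central* lane $z=0$ passes through $o$. A lane is *open* if it does not meet the central lane of a destination room. In particular, noncentral lanes are open.

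**Rungs.** Use coordinates $(l,z)$ in a room, where $l$ is the distance from the entry door. All lanes are straight for $l\le a/2-k=8k+10$. Given a *level* $l\in\{4,6,\dots,8k+8\}$, the *rung* from lane $z$ to lane $z'$ is the possibly degenerate grid path

$$\begin{aligned}&(l,z)\to(l,z')&&\text{if }n=2,\\&(l,z_1,z_2)\to(l,z_1',z_2)\to(l+1,z_1',z_2)\to(l+1,z_1',z_2')&&\text{if }n=3.\end{aligned}$$

There are $4k+3$ levels, and rungs at different levels are disjoint. Every rung is at distance at least $4$ from the boundary and from the center of its room.

**Legs.** A *moving leg* in a room is a path that follows a lane $z$ from the entry door, takes a rung, and then follows a lane $z'$. We parametrize it by arc length. Its length is at most $2a$. Each leg reserves a union of lanes, called its *trunk*. Robot $i$ has three kinds of legs.

- A *through leg* is a moving leg in a room $Q_c$, $c\ne c_i$, that ends at the exit door. Its trunk consists of lanes $z,z'$ of $Q_c$ and the continuation of $z'$ in $Q_{c+1}$. All these lanes must be open.
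- A *final leg* is a moving leg in $Q_{c_i}$ with $z\ne0$ and $z'=0$ that ends at distance $3R/2$ before $o_i$. Its trunk consists of lanes $z$ and $0$ of $Q_{c_i}$.
- The *parking leg* is the point $o_i$. Its trunk is the central lane of $Q_{c_i}$, and it has no rung.

The parking leg has *rank* $0$. A moving leg in $Q_c$ has rank one plus the number of forward steps from $c$ to $c_i$. A robot has at most $D=(4k+3)J^2$ moving legs in each room.

A *plan* $\sigma=(\sigma_1,\dots,\sigma_N)$ assigns a leg to each robot so that the trunks are pairwise disjoint and the rungs are pairwise disjoint. The rung of one robot may meet the trunk of another. Legs whose rooms are at least three steps apart never conflict.

### 4.2 The Potential

We use the reciprocal barriers

$$\beta(d)=\frac{(2\delta-d)_+^5}{d-\delta}\quad(d>\delta),\qquad b(\rho)=\frac{(\rho-K)_+^5}{K+1-\rho}\quad(\rho<K+1).$$

The constant $B_0=\sup(\beta''-\beta'^2)$ is finite and nonnegative. Fix an integer $p\ge5$ so large that

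$$\mu^2/4>135\mu/R+B_0\qquad\text{for all }\mu\ge p/(16R). \tag{5}$$

Put $\lambda=8\cdot5^p/R$ and $A=De^{2\lambda a}$, and define the bump $\omega(y)=(1-\|y\|^2/R^2)_+^p$. The *weight* of a moving leg $\gamma$ is

$$h_\gamma(y)=A^{-\operatorname{rank}\gamma}\int_0^{|\gamma|}e^{\lambda\tau}\,\omega\big(y-\gamma(\tau)\big)\,d\tau. \tag{6}$$

The parking leg of robot $i$ has weight $\omega((y-o_i)/3)$. Set

$$Z(y)=\sum_{\text{plans }\sigma}\ \prod_{i\in\mathcal N}h_{\sigma_i}(y_i).$$

A plan is *active* at $y$ if its term is positive.

Next we count the robots in each section. Choose a piecewise polynomial $C^4$ function $\nu$ with $\nu=1$ on $[0,1]$, $\nu'<0$ on $(1,2)$, $\nu=0$ on $[2,\infty)$, and

$$\nu''<0\quad\text{wherever}\quad1/J\le\nu<1. \tag{7}$$

Define $\nu_w$ on the $1/2$-neighborhood of the lanes and rungs as follows. In section $w$ it equals $1$. In the room just before the section, and in the room just after it, it equals $\nu(d)$, where $d$ is the distance to the door shared with the section. Elsewhere it is $0$. This function is $C^4$, since the neighborhood crosses room boundaries only at doors.

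The regions $1<d<2$ before and after the section are its *entrance ramp* and *exit ramp*. If there is only one section, then $\nu_w\equiv1$ and there are no ramps.

With the *loads* $\rho_w=\sum_i\nu_w(y_i)$, define

$$\Psi(y)=-\log Z(y)+\sum_{i<j}\beta(\|y_i-y_j\|)+\sum_wb(\rho_w) \tag{8}$$

on the open set $\Omega'$ where $Z>0$, all pairwise distances exceed $\delta$, and all loads are below $K+1$. Finally, let $\Phi(x)=\Psi(\Theta x_1,\dots,\Theta x_N)$, and let $\Omega$ be its domain.

We say that robot $i$ *touches* a room if $y_i$ is at distance less than $1/2$ from it. At a point of $\Omega'$, a robot touches one room or two consecutive rooms. These include the room of its leg in every active plan.

**Proposition 1.** *Let $y\in\Omega'$.*

*(a) Each robot has at most one other robot within distance $2\delta$. Robot $i$ has none if it is on a ramp or in $B(o_i,R/2)$.*

*(b) At most $K$ robots touch the rooms of a given section, and at most $J$ robots are on a given ramp.*

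**Proof.** Fix an active plan. Each robot is within $3R$ of its trunk or of its rung. Disjoint subgraphs of the integer grid are at least $1$ apart, and $6R+4\delta<1$. So two robots within $4\delta$ of each other cannot both be near their trunks, or both near their rungs. This excludes three robots that are pairwise within $4\delta$.

There are no rungs near a ramp or a room center, which gives the rest of (a). For the same reason, robots on one ramp lie along different lanes. Finally, a robot touching section $w$ has $\nu_w=1$, and $\rho_w<K+1$. ∎

The next proposition says that any robot can renew its reservation while all the others keep theirs.

**Proposition 2.** *Let $\sigma$ be active at $y\in\Omega'$, and let $\gamma=\sigma_i$ be a moving leg. There is a leg $\gamma'$ of robot $i$, of rank one less, such that replacing $\gamma$ by $\gamma'$ gives a plan. If $\gamma'$ is a moving leg, it starts where $\gamma$ ends.*

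**Proof.** If $\gamma$ is final, take the parking leg. Otherwise $\gamma$ lies in some $Q_c$ and ends at the start of a lane $z$ of $Q_{c+1}$. This lane is open and already belongs to the trunk of $\gamma$.

We first choose the lane $z'$. If $c+1=c_i$, take the central lane, which no trunk of another robot can meet. Otherwise, join the lanes of $Q_{c-1},\dots,Q_{c+4}$ into $J$ disjoint strands. Only legs in $Q_{c-1},\dots,Q_{c+3}$ have trunks that can meet the lanes of $Q_{c+1}\cup Q_{c+2}$. These five rooms lie in at most two sections, so by Proposition 1(b) the plan has at most $2K$ such legs. Each of their trunks lies in at most two strands. By (3), some noncentral strand is free, and we take its lane in $Q_{c+1}$ as $z'$.

It remains to choose a level. The other moving legs in $Q_{c+1}$ have pairwise different first lanes and pairwise different second lanes. If $n=2$, they occupy at most $2k+1$ levels. If $n=3$, two rungs at the same level can meet only if they share $z_2$ or share $z_1'$. At most $2k+1$ legs have a given $z_2$, and at most $2k+1$ have a given $z_1'$. In both cases one of the $4k+3$ levels is available. ∎

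We can now show that, away from the ramps, no arrangement of the other robots traps a robot.

**Proposition 3.** *Let $y\in\Omega'$. Suppose that robot $i$ is not on a ramp, $y_i\ne o_i$, and $\nabla_i\Psi(y)=0$. Then $\nabla_i^2\Psi(y)$ has a negative eigenvalue.*

**Proof.** Off the ramps, the first two derivatives of every $\nu_w$ vanish. So the last sum in (8) contributes nothing to $\nabla_i\Psi$ or $\nabla_i^2\Psi$.

In $B(o_i,R/2)$, the parking leg is the only leg of robot $i$ with positive weight. By Proposition 1(a), $\nabla_i\Psi=-\nabla_i\log\omega((y_i-o_i)/3)$ there, and this vanishes only at $o_i$. Hence $\|y_i-o_i\|\ge R/2$.

As a function of $y_i$, the sum $Z$ is a mixture of bumps. Each has a center $\pi$ and a radius $\varrho\in\{R,3R\}$. Call a bump *near* if $\|y_i-\pi\|<R/2$, and *far* otherwise. The parking bump is far. Split $h_\gamma(y_i)=h_\gamma^-+h_\gamma^+$ and $Z=Z^-+Z^+$ into their near and far parts.

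*Step 1: far bumps carry at least one third of $Z$.* Let $\sigma$ be active, with $\gamma=\sigma_i$ of rank $j$ and $h_\gamma^->0$. Let $\tau_0$ be the supremum of the parameters of its near bumps. Since $\omega\le1$,

$$h_\gamma^-\le A^{-j}e^{\lambda\tau_0}/\lambda. \tag{9}$$

Note that $\omega\ge5^{-p}$ within distance $7R/8$ of the origin, and that $5^{-p}R/8=1/\lambda$.

Suppose first that the end of $\gamma$ is at least $3R/4$ from $y_i$. For $\tau\in[\tau_0,\tau_0+R/4]$, the distance from $\gamma(\tau)$ to $y_i$ then lies in $[R/2,3R/4]$. Thus $h_\gamma^+\ge A^{-j}e^{\lambda\tau_0}/\lambda\ge h_\gamma^-$.

Otherwise take $\gamma'$ from Proposition 2. If $\gamma'$ is a moving leg, it starts within $3R/4$ of $y_i$ and later leaves $B(y_i,R)$. It therefore has length at least $R/8$ at distances in $[3R/4,7R/8]$ from $y_i$. If $\gamma'$ is the parking leg, then $j=1$ and $\|y_i-o_i\|\le9R/4$, so its weight is at least $5^{-p}$. In both cases, (9) and $\tau_0\le2a$ give

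$$h_{\gamma'}^+\ge A^{1-j}/\lambda\ge D\,h_\gamma^-.$$

The replacement leaves the factors of the other robots unchanged, and each plan arises by such a replacement from at most $D$ plans. Summing over the two cases gives $Z^-\le2Z^+$.

*Step 2: the Hessian of $-\log Z$.* Let $\mathbb E$ denote the average over bumps, weighted by their contributions to $Z(y)$. For a bump that is positive at $y_i$, put

$$\kappa=\frac{2p}{\varrho^2-\|y_i-\pi\|^2},\qquad G=\kappa\,(\pi-y_i).$$

Its gradient and Hessian, divided by its value, are $G$ and $(1-1/p)GG^\top-\kappa I$. Bumps that vanish at $y_i$ have zero gradient and Hessian there. With $\bar G=\mathbb EG$, we obtain $\nabla_i\log Z=\bar G$ and

$$\nabla_i^2(-\log Z)=(\mathbb E\kappa)\,I-(1-1/p)\,\mathbb E[GG^\top]+\bar G\bar G^\top. \tag{10}$$

Let $\mu=(\mathbb E\|G\|^2)^{1/2}$. A far bump has $\|G\|\ge\kappa R/2\ge p/(9R)$, so Step 1 gives $\mu\ge p/(16R)$. A near bump has $\kappa\le8p/(3R^2)$. Consequently

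$$\mathbb E\kappa\le\frac{2\mu}R+\frac{8p}{3R^2}\le\frac{45\mu}R. \tag{11}$$

*Step 3: a negative direction.* By Proposition 1(a), at most one pair barrier acts on robot $i$, at a distance $d\le2\delta$. Its Hessian has the radial eigenvalue $\beta''$ and the tangential eigenvalue $\beta'/d\le0$. Since $\nabla_i\Psi=0$, its gradient equals $\bar G$, so $|\beta'|=\|\bar G\|$. If no barrier acts, then $\bar G=0$.

If $\|\bar G\|\ge\mu/2$, take a unit vector orthogonal to $\bar G$. By (10) and (11), the second derivative of $\Psi$ along it is at most

$$\frac{45\mu}R-\frac\mu{4\delta}=-\frac{5\mu}R<0.$$

If $\|\bar G\|<\mu/2$, use $n\le3$ and $\beta''\le\|\bar G\|^2+B_0$ to get

$$\operatorname{tr}\nabla_i^2\Psi\le\frac{135\mu}R-\Big(1-\frac1p\Big)\mu^2+2\|\bar G\|^2+B_0\le\frac{135\mu}R+B_0-\frac{\mu^2}4.$$

This is negative by (5). ∎

**Theorem 1.** *Under Assumption 2 and condition (2), $\Phi$ is a $q$-tolerant navigation function.*

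**Proof.** *Domain.* At $x\in\Omega$, each $y_i$ lies in a kept block. So $x_i$ lies in a kept block or in some $B(s,L/2)$, and its distance from the complement of $\mathcal W$ exceeds $L/2>r$. Also $\|x_i-x_j\|>\delta/4>2r$ by (3). Thus $\Omega$ is collision-free.

If $x\in\mathcal X_0$, then $y_i\in B(o(s_i),R)$. Give robot $i$ its parking leg if $s_i=x_{\mathrm d_i}$, and otherwise a through leg with $z=z'=0$ in the room of $s_i$. Station rooms are at least $28$ steps apart, so these legs are allowed and form an active plan. The pairwise distances exceed $\delta$, and the loads are at most $q+1$ by (4). Hence $\mathcal X_0\subset\Omega$.

*Regularity and Property 1.* All ingredients of $\Phi$ are $C^4$. On each straight piece of a leg, (6) integrates an analytic function between continuous semialgebraic limits. So $\Phi$ is locally subanalytic. The function $Z$ is continuous, and its compact support lies inside the region where the loads are defined. The barriers are nonnegative and diverge at their limits. Hence the sublevel sets are compact.

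*Property 2.* Let robot $i$ be in section $w$, and let robot $j$ contribute to $\rho_{w-1}$, $\rho_w$ or $\rho_{w+1}$. Then $\|y_i-y_j\|<4Sa<2(q+1)L$. Since $\Theta$ moves points by less than $L$, we get $\|x_i-x_j\|<\varsigma$. So robot $i$ senses every robot that enters its barrier terms. If there are at most three sections, it senses the whole team.

Otherwise, each section contains at least $3K+1$ pairs of consecutive rooms. At most $K$ robots touch the section, and each of them touches at most three such pairs. So sections $w-1$ and $w+1$ each contain an untouched pair. Let $\mathcal I$ be the set of robots on the arc between these pairs that contains section $w$.

Near $y$, legs of positive weight for robots in $\mathcal I$ are at least three steps from those for the other robots. They never conflict, so $Z=Z_{\mathcal I}Z_{\mathcal N\setminus\mathcal I}$, where each factor is the sum over the plans of that subteam. Robot $i$ can identify $\mathcal I$ from its measurements, and $\nabla_i\log Z=\nabla_i\log Z_{\mathcal I}$ near $y$.

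*Property 3.* The conditions on the gradient and Hessian pass from $\Phi$ to $\Psi$, because $\Theta$ is a diffeomorphism. By Proposition 3, each robot $i\in\mathcal H$ is at $o_i$ or on a ramp.

On a ramp all nearby legs are straight and parallel. By (6), advancing a robot there by a small distance $\epsilon$ multiplies $Z$ by exactly $e^{\lambda\epsilon}$. No pair barrier acts, by Proposition 1(a). On an exit ramp, advancing does not increase any load, so the forward derivative of $\Psi$ is at most $-\lambda$. Hence no robot of $\mathcal H$ is on an exit ramp.

Let $N_w$ be the number of robots of $\mathcal H$ on the entrance ramp of section $w$, and suppose that $N_w>0$. As a function of their distances $d_j$ to the door, $\Psi$ is locally

$$\lambda\sum_jd_j+b(\rho_w)+\text{const}.$$

Stationarity gives $b'(\rho_w)\nu'(d_j)=-\lambda$. Thus $b'(\rho_w)>0$, and $\rho_w>K$.

Suppose that two of these robots, $i$ and $j$, have $\nu\ge1/J$. Vary $(d_i,d_j)$ in the direction $(\nu'(d_j),-\nu'(d_i))$. The load is constant to first order, so the second derivative of $\Psi$ is

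$$b'(\rho_w)\big[\nu''(d_i)\nu'(d_j)^2+\nu''(d_j)\nu'(d_i)^2\big].$$

This is negative by (7), a contradiction. So at most one of these robots has $\nu\ge1/J$. By Proposition 1(b), together they contribute at most $2$ to $\rho_w$.

We now bound the rest of $\rho_w$. All robots contributing to it lie in a ball of radius $\varsigma$ in the original coordinates, so at most $q$ of them belong to $\mathcal F$. At most $q+1$ are at their destinations, by (4). Any others are robots of $\mathcal H$ on the entrance ramp of section $w+1$. Therefore

$$3q+4<\rho_w\le2+q+(q+1)+N_{w+1},$$

and $N_{w+1}>q+1$. Repeating the argument around the tour gives $N_w>q+1$ for every $w$. By (4), this implies $N\ge\sum_wN_w>|\mathcal S|\ge N$, which is impossible. So no robot of $\mathcal H$ is on a ramp, and all of them are at their destinations. ∎

**Remark 1.** Proposition 3 gives every robot the protection that [8] gives the leader, and it does not depend on which robots have stopped. Robots can be made to wait only at entrance ramps. The bound on breakdowns is used only there.

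**Remark 2.** The constants $p$ and $\lambda$ are universal, and $A$ depends only on $q$ and $n$. The local sum involves at most $3K$ robots, each with at most $2D+1$ legs of positive weight. Its number of terms is therefore bounded independently of $N$ and $\mathcal W$, although the bound grows like $2^{O(q\log q)}$.

## 5. Extension to Uncertain Second-Order Dynamics

Fix gains $k_\phi>\alpha/2$, $k_v>3\alpha/2$ and $k_m>0$. If $g=0$, we use the memoryless damped gradient law [18]

$$u_i=-k_\phi\nabla_i\Phi-k_vv_i. \tag{12}$$

If $g\ne0$, put $v_{\mathrm d_i}=-\nabla_i\Phi$, $e_i=v_i-v_{\mathrm d_i}$ and $\psi_i=\dot v_{\mathrm d_i}+g$. We use the adaptive law of [8], without its friction estimate:

$$u_i=-k_\phi\nabla_i\Phi+\hat m_i\psi_i-k_ve_i,\qquad\dot{\hat m}_i=-k_me_i^\top\psi_i. \tag{13}$$

By Property 2, both laws need only the information in Assumption 3.

We rely on two standard results.

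- **Łojasiewicz inequality** [19]. If $W$ is $C^1$ and subanalytic near a critical point $\zeta^*$, then $|W-W(\zeta^*)|^\theta\le C\|\nabla W\|$ near $\zeta^*$, for some $\theta\in(0,1)$ and $C>0$.
- **Center-stable manifold theorem** [20, Theorem III.7]. Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that all points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

The way we apply them follows [21] and [22], respectively.

**Theorem 2.** *Let Assumptions 1–3 and condition (2) hold. Apply (12) if $g=0$ and (13) otherwise, and fix any breakdown schedule.*

*(a) Every solution with $x(0)\in\Omega$, and with arbitrary initial velocities and estimates, exists for all time, is collision-free, and has bounded states and inputs.*

*(b) For almost every such initial state, if $\mathcal F$ is sparse after the last breakdown, then $(x_i,v_i)\to(x_{\mathrm d_i},0)$ for every $i\notin\mathcal F$.*

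**Proof.** Between breakdowns, let $\mathcal H$ be the set of working robots. All sums and stacked vectors below refer to $\mathcal H$. The closed loop is an autonomous $C^1$ system $\dot\zeta=X(\zeta)$, with the frozen positions as parameters.

If $g=0$, take $\zeta=(x,v)$ and $V=k_\phi\Phi+\frac12\sum m_i\|v_i\|^2$. Then $\dot V\le-(k_v-\alpha)\|v\|^2$.

If $g\ne0$, take $\zeta=(x,e,\tilde m)$, where $\tilde m_i=\hat m_i-m_i$. Then

$$m_i\dot e_i=-k_\phi\nabla_i\Phi-k_ve_i-f_i+\tilde m_i\psi_i.$$

For $V=k_\phi\Phi+\frac12\sum(m_i\|e_i\|^2+\tilde m_i^2/k_m)$, Assumption 1 gives

$$\dot V\le-\Big(k_\phi-\frac\alpha2\Big)\|\nabla_{\mathcal H}\Phi\|^2-\Big(k_v-\frac{3\alpha}2\Big)\|e\|^2.$$

At a breakdown, all positions are continuous, and so are $v_i$, $e_i$ and $\tilde m_i$ for the robots that keep working. Thus $V$ only loses nonnegative terms. Property 1 now gives (a).

For (b), consider the motion after the last breakdown.

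*A strict Lyapunov function.* For $g=0$, put

$$\chi=\|\nabla_{\mathcal H}\Phi\|+\|v\|,\qquad E=\sum m_iv_i^\top\nabla_i\Phi.$$

On compact sets, $\dot E=-k_\phi\|\nabla_{\mathcal H}\Phi\|^2+O(\chi\|v\|)$. For $g\ne0$, put

$$\chi=\|\nabla_{\mathcal H}\Phi\|+\|e\|+\|\tilde m\|,\qquad E=-\sum m_i\tilde m_i\,g^\top e_i.$$

On compact sets $\psi_i-g=O(\|v\|)$, so

$$\dot E=-\|g\|^2\|\tilde m\|^2+O\big(\chi(\|\nabla_{\mathcal H}\Phi\|+\|e\|)\big).$$

In both cases, Young's inequality shows the following. On any given compact set, the function $W=V+\epsilon E$ with small $\epsilon>0$ satisfies

$$\dot W\le-c\chi^2,\qquad\|\nabla W\|+\|X\|\le C\chi, \tag{14}$$

for some $c,C>0$.

*Convergence to one point.* By (a) and (14), $\chi^2$ is integrable along a solution. So the solution has a limit point $\zeta^*$ with $\chi(\zeta^*)=0$, and $W$ decreases to $W(\zeta^*)$. If this value is reached in finite time, the solution is constant from then on. Otherwise, (14) and the Łojasiewicz inequality give

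$$-\frac d{dt}\big(W-W(\zeta^*)\big)^{1-\theta}\ge c'\|\dot\zeta\|$$

in a ball about $\zeta^*$, with $c'>0$. Once the solution is close enough to $\zeta^*$, its remaining length is too small for it to leave the ball. It therefore has finite length and converges to $\zeta^*$.

*Undesired limits are unstable.* Suppose that $\mathcal F$ is sparse and that some working robot is not at its destination at $\zeta^*$. Apply (14) on a compact neighborhood of $\zeta^*$, and let $\Sigma=\nabla^2W(\zeta^*)$ and $\Lambda=DX(\zeta^*)$. The position block of $\Sigma$ is $k_\phi\nabla^2_{\mathcal H}\Phi$. By Property 3, $\eta_0^\top\Sigma\eta_0<0$ for some $\eta_0$.

By (14), $\nabla W^\top X\le-c_1\|\nabla W\|^2$ with $c_1>0$. Expanding at $\zeta^*$ gives, for some $c_2>0$,

$$\eta^\top\Sigma\Lambda\eta\le-c_1\|\Sigma\eta\|^2\le-c_2|\eta^\top\Sigma\eta|\qquad\text{for all }\eta.$$

Along the solution of $\dot\eta=\Lambda\eta$ from $\eta_0$, the form $\eta^\top\Sigma\eta$ thus tends to $-\infty$ exponentially. Hence $\Lambda$ has an eigenvalue with positive real part.

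*The exceptional set.* Fix sparse frozen positions. Apply the center-stable manifold theorem to the time-one map at each undesired equilibrium. Countably many of the resulting neighborhoods cover these equilibria. A solution that converges to one of them eventually stays in one such neighborhood. At some integer time it therefore lies in one of countably many discs of positive codimension. Flow maps are local diffeomorphisms, so these solutions start in a null set.

The set of states with an undesired limit is Borel. By Fubini's theorem, it remains null when the frozen positions are included in the state. Finally, the map from the initial state to the state after the last breakdown is a composition of flow maps and of projections that discard the velocity and estimate of a stopped robot. Preimages of null sets under these maps are null. This proves (b). ∎

**Remark 3.** Part (a) holds for any number of breakdowns. The null set in (b) depends on the schedule, so an adversary who knows the exact initial state may be able to exploit it. The proof shows that, with sparse breakdowns, such an adversary can at worst leave the team converging to a linearly unstable equilibrium.

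## 6. Necessity of the Clearance

We now allow any deterministic controller that produces continuous trajectories and is causal: a breakdown at time $t$ does not affect the motion before $t$. It may be centralized, have memory, know the dynamics, and learn of each breakdown when it occurs.

**Theorem 3.** *Let $N>q$ and $L<r(q+1)^{1/(n-1)}/14$. There are a workspace, start stations $s_i$ and destinations satisfying Assumption 2 with the following property. For every such controller, and every probability distribution of initial states with $x_i(0)\in B(s_i,L/4)$, some fixed schedule of at most $q$ breakdowns causes, with positive probability, a collision or the failure of a working robot to converge to its destination.*

**Proof.** Write $y^{(1)}$ for the first coordinate of a point $y$. Let $\mathcal W$ be the open $2L$-neighborhood of a large circle, centered at the origin, in the plane of the first two coordinates. For $n=2$ this is a sphere world with one obstacle. On the circle, place $N$ start stations with $y^{(1)}<-L$ and $N$ destinations with $y^{(1)}>L$, all at least $L$ apart.

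If the circle is large enough, $\mathcal W\cap\{|y^{(1)}|\le2r\}$ lies in two boxes, each of volume $4r(5L)^{n-1}$. A robot has volume at least $3r^n$, and the hypothesis on $L$ gives

$$8r(5L)^{n-1}<3(q+1)r^n.$$

So a collision-free configuration has at most $q$ robot centers in the slab $|y^{(1)}|<r$.

Suppose that the controller succeeds with probability one for each schedule of at most $q$ breakdowns. Only countably many of these schedules have rational times, so some initial state succeeds for all of them. Fix that state.

For $j=0,\dots,q$, we construct a schedule with $j$ breakdowns, at rational times at most $\tau_j$, with two properties. The stopped robots have their centers in the slab, and all working robots have $y^{(1)}<0$ throughout $[0,\tau_j]$. Start with the empty schedule and $\tau_0=0$.

Under the $j$th schedule there is a working robot, and it converges to its destination. So there is a first time $\tau^*>\tau_j$ at which a working robot reaches $y^{(1)}=0$. Choose a rational $\tau_{j+1}\in(\tau_j,\tau^*)$ at which this robot is in the slab. If $j<q$, stop it at $\tau_{j+1}$. By causality, this gives the next schedule. If $j=q$, then $q+1$ centers lie in the slab at time $\tau_{q+1}$, a contradiction. ∎

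## 7. Conclusion and Future Work

For navigation between separated stations, the worst-case clearance needed to tolerate $q$ breakdowns grows linearly in $q$ in the plane and like $\sqrt q$ in space, whatever the team size $N>q$. A local potential-based feedback attains this order under uncertain second-order dynamics. Central control, communication and failure detection can therefore improve the worst-case clearance by at most a constant factor.

Several limitations remain. The constants $10^8$ and $1/14$ are far apart, and the potential is very steep. All robots share one tour, so routes can be long, and we prove no bound on arrival times. Breakdowns are instantaneous stops, and the start zones must be known in advance. Natural next steps are short routes, prescribed input bounds, and one potential that serves all well-separated initial configurations.
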